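# How Warm Is Hot Enough? The Price of Finite Pre-Training in Contextual Bandits

Claude

*Autonomous unpublished manuscript*

**Abstract.** A warm-started bandit inherits an estimate of the parameter of an earlier task, while a hot-started bandit inherits that parameter exactly. Since the parameter drifts before deployment, one might expect the two to perform alike once the estimation error falls below the drift. We show that they need not, and we determine the gap. Consider a linear-Gaussian bandit with i.i.d. contexts, and let τ be the largest pre-training variance divided by the drift variance. For any fixed number of arms, the worst-case ratio of optimal warm-start to optimal hot-start Bayesian regret over $T$ rounds is, up to logarithmic factors,

$$T^{\frac12\left(1-\frac1{\sqrt{1+\tau}}\right)}.$$

The upper bound holds instance by instance and does not involve the dimension. With $k$ arms and $\tau\le 1/(30\log(2kT))$, a black-box reduction turns any hot-start learner into a warm-start learner at the cost of an $O(\log T)$ factor in regret.

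**Keywords:** contextual bandits, warm start, pre-training, value of information

## 1. Introduction

Bandit learners pay for what they learn, and a common way to lower the cost is to start them from knowledge gathered elsewhere (Shivaswamy and Joachims, 2012; Zhang et al., 2019). Oetomo, Perera, Borovica-Gajic and Rubinstein (2023) give a Gaussian model of this practice. A first phase estimates a parameter $\mu_\star$ with covariance $\Sigma_\mu$, and the deployed parameter differs from $\mu_\star$ by a drift of covariance $\alpha^{-1}I$. Their experiments include an idealised *hot start*, which is told $\mu_\star$ and so represents infinite pre-training. They also observe that the benefit of further pre-training data tails off.

This raises a question that appears not to have been studied: *by what factor can infinite pre-training beat finite pre-training, when both are used optimally?* If $\Sigma_\mu\preceq\alpha^{-1}I$, the warm and hot prior covariances are within a factor of two, and the usual regret bounds barely distinguish them. However, a hot start also knows which of many unpromising directions deserve a trial. We show that this is worth a power of $T$, and we find the power.

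The closest earlier results concern estimated priors. Kveton et al. (2021) and Basu et al. (2021) bound the regret of Thompson Sampling when its prior is learned across tasks. Simchowitz et al. (2021) bound the additive loss from a wrong prior through total variation distance. Peleg, Pearl and Meir (2022), building on Bastani, Simchi-Levi and Zhu (2022), give a multiplicative comparison with a learner that knows the prior. Their constant-factor guarantee needs a Euclidean error of $\tilde O(1)$ in the prior mean. It also needs a well-conditioned action distribution and at least $d$ forced exploration rounds in dimension $d$. Unlike us, they keep the algorithm fixed and allow an unknown covariance.

In the present model, the total variation and Euclidean conditions both constrain the *trace* of $\Sigma_\mu$. We constrain only its largest eigenvalue, so the warm and hot priors may be almost mutually singular. For isotropic pre-training this saves a factor of $d$ in data, up to logarithms.

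Other work studies worst-case regret with a hint (Cutkosky et al., 2022), with offline data (Chandak et al., 2026), or with a given number of bits of information (Shufaro et al., 2024). Sellke and Valiant (2026) compare Thompson Sampling with the optimal policy on each instance. They count mistakes on independent arms, and both policies have the same information.

Our contributions are as follows:

- We reduce warm start to hot start whenever the pre-training precision exceeds the drift precision by a factor of $30\log(2kT)$ (Theorem 3).
- For any amount of pre-training, we bound the warm-start regret by a weighted geometric mean of $T$ and the optimal hot-start regret (Theorem 5).
- We show that two-armed instances attain this bound, which identifies the price of finite pre-training (Theorem 6 and Corollary 7).

## 2. Background: Warm Starts, Hot Starts and Bayesian Regret

We condition throughout on the first-phase data. Following Oetomo et al. (2023),

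$$\mu_\star\sim\mathcal N(\hat\mu,\Sigma_\mu),\qquad \theta_\star\mid\mu_\star\sim\mathcal N(\mu_\star,\alpha^{-1}I_d),\qquad \Sigma_1=\Sigma_\mu+\alpha^{-1}I_d,$$

with $\Sigma_\mu\ne0$. Let $k,T\ge2$. In round $t\le T$ the learner

1. sees a set $X_t\subset\mathbb R^d$ of at most $k$ arms, drawn independently from a distribution $\mathcal D$;
2. pulls an arm $x_t\in X_t$;
3. receives $y_t=\theta_\star^\top x_t+\epsilon_t$, with independent noise $\epsilon_t\sim\mathcal N(0,1)$.

Our only assumption on $\mathcal D$ is that $x^\top\Sigma_1x\le1$ for every arm. Fixed arm sets are allowed, and no margin or diversity condition is needed.

A *warm-start* learner knows $\hat\mu,\Sigma_\mu,\alpha,\mathcal D$ and $T$. A *hot-start* learner also knows $\mu_\star$. Write $h_X(\theta)=\max_{x\in X}\theta^\top x$, and $\Delta_\theta(x)=h_X(\theta)-\theta^\top x$ for $x\in X$. The Bayesian regret of a learner π is

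$$Reg_\pi(n)=\mathbb E\sum_{t\le n}\Delta_{\theta_\star}(x_t).$$

Its infima at $n=T$ over the two classes of learner are $Reg^*_{warm}$ and $Reg^*_{hot}$.

Define

$$\tau=\alpha\lambda_{\max}(\Sigma_\mu),\qquad c=\frac1{\sqrt{1+\tau}},\qquad \rho=\sqrt{1-c^2},\qquad \kappa=\frac{1-c}{1+c}.$$

These satisfy

$$\rho-\sqrt\kappa=c\sqrt\kappa. \tag{1}$$

Put $L=\log(2kT)$ and $A=\sqrt{2L}>2$, and let φ be the standard normal density. We write $f\lesssim f'$ when $f\le(CkL(1+\tau))^Cf'$ for an absolute constant $C$.

Given any history, a warm-start learner's posterior is $\mathcal N(m,\Sigma)$ with $0\prec\Sigma\preceq\Sigma_1$. We call $(m,\Sigma)$ its *state*. At a given state, write $\theta=m+\Sigma^{1/2}W$ with $W$ standard normal, and $\tilde x=\Sigma^{1/2}x$, so that $\|\tilde x\|\le1$. Let $x^0$ maximise $m^\top x$ over $X$, and set

$$M_X(s)=\max_{x\in X}\{s(\tilde x-\tilde x^0)^\top W-\Delta_m(x)\}\ge0,\qquad g_X=\mathbb EM_X(1),\qquad g=\mathbb E_{X\sim\mathcal D}\,g_X.$$

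Pulling $x$ has expected regret $g_X+\Delta_m(x)$, so $g\le k$ is the least possible regret in the next round. Since $g_X=\mathbb Eh_X(\theta)-h_X(m)$, Jensen's inequality shows that $g_X$ is a supermartingale as the state evolves.

## 3. Competing with a Hot Start

We first simulate a hot start when τ is small, then treat all τ, and finally prove a lower bound.

### 3.1. Simulating a Hot Start

Call $Z=\rho W+cG$, with $G$ an independent standard normal vector, a *hint* for θ. At every state, a hint is at least as informative as $\mu_\star$.

**Lemma 1.** *Let $(m,\Sigma)$ be the random state of a warm-start learner after a fixed number of rounds. Given its history, let $\theta=m+\Sigma^{1/2}W$ and let $Z$ be a hint for θ. Put $\Gamma=\Sigma_\mu\Sigma_1^{-1}$ and draw*

$$\mu'\sim\mathcal N\Big(\hat\mu+\Gamma\big(m+\rho^{-1}\Sigma^{1/2}Z-\hat\mu\big),\ \ \alpha^{-1}\Gamma-\tau^{-1}\Gamma\Sigma\Gamma\Big). \tag{2}$$

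*Then $(\mu',\theta)$ has the same unconditional law as $(\mu_\star,\theta_\star)$.*

*Proof.* The matrix Γ is symmetric, and $\Gamma\Sigma\Gamma\preceq\Gamma\Sigma_\mu\preceq\lambda_{\max}(\Sigma_\mu)\Gamma$. So the covariance in (2) is positive semidefinite. Also

$$m+\rho^{-1}\Sigma^{1/2}Z=\theta+\tau^{-1/2}\Sigma^{1/2}G.$$

Given θ and the history, therefore, $\mu'\sim\mathcal N(\hat\mu+\Gamma(\theta-\hat\mu),\alpha^{-1}\Gamma)$. This is the law of $\mu_\star$ given $\theta_\star=\theta$. Finally, θ is a draw from the posterior, so its marginal law is the prior. □

A learner cannot obtain a hint for the real parameter. It can, however, draw $Z$ itself and build a nearby problem for which $Z$ is a hint. Oetomo et al. (2023) shift rewards by a known linear function. Algorithm 1 shifts them by a random one, and restarts at doubling times so that the shift shrinks with the posterior.

> **Algorithm 1** Simulated Hot Start
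>
> **Input:** $\hat\mu,\Sigma_\mu,\alpha,T$ and a hot-start learner π.
>
> For $j=0,1,\dots,\lfloor\log_2T\rfloor$, stopping after $T$ rounds in total:
> 1. Let $(m,\Sigma)$ be the posterior from all real rewards so far.
> 2. Draw $Z\sim\mathcal N(0,I_d)$, and draw $\mu'$ by (2).
> 3. Run a fresh copy of π for $2^j$ rounds, giving it $\mu'$ in place of $\mu_\star$. Pull the arm $x_t$ that it chooses. With fresh $\epsilon_t'\sim\mathcal N(0,1)$, report to it the reward
> $$cy_t+\big((1-c)m+\rho\Sigma^{1/2}Z\big)^\top x_t+\rho\epsilon'_t.$$

The cost of the shift is controlled by the next lemma, proved in Appendix A. It is a multiplicative relative of known anti-concentration bounds for Gaussian maxima (Nazarov, 2003; Chernozhukov, Chetverikov and Kato, 2015).

**Lemma 2** (Dilation)**.** *For $0<\eta\le1$, we have $\mathbb EM_X(1+\eta)\le e^{3\eta L}g_X+1/T$.*

**Theorem 3** (Simulated Hot Start Regret Bound)**.** *If $\tau\le1/(30L)$, then for every hot-start learner π, Algorithm 1 satisfies*

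$$Reg(T)\le4+4\sum_{j=0}^{\lfloor\log_2T\rfloor}Reg_\pi(2^j).$$

*Proof.* Let the last phase run to completion, which can only add regret. Fix phase $j$ and write $\theta_\star=m+\Sigma^{1/2}W$. The reported rewards have independent standard normal noise and parameter

$$\theta'=m+\Sigma^{1/2}(cW+\rho Z).$$

The vector $Z$ is a hint for θ′, with $G=cZ-\rho W$. By Lemma 1, the expected regret of the phase measured against θ′ is $Reg_\pi(2^j)$.

Let $\theta''=2\theta'-\theta_\star$. Since $\Delta_{\theta''}(x)\ge0$, every arm satisfies

$$\Delta_{\theta_\star}(x)\le2\Delta_{\theta'}(x)+h_X(\theta_\star)-2h_X(\theta')+h_X(\theta'').$$

Given the state, $\theta_\star$ and θ′ have the same law, while $\theta''\sim\mathcal N(m,(5-4c)\Sigma)$. Moreover $\sqrt{5-4c}\le1+2(1-c)\le1+\tau$. By Lemma 2, the last three terms together have mean at most

$$(e^{1/10}-1)g_X+1/T\le g_X/8+1/T.$$

Let $R_j$ be the expected real regret of phase $j$, and $\bar g_j$ the mean of $g$ at its start. We have shown that

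$$R_j\le2Reg_\pi(2^j)+2^j(\bar g_j/8+1/T).$$

Each round costs at least the current $g$, which is a supermartingale. Hence $\bar g_0\le R_0$, and $2^{j-1}\bar g_j\le R_{j-1}$ for $j\ge1$. Summing gives

$$\sum_jR_j\le2\sum_jReg_\pi(2^j)+\tfrac38\sum_jR_j+2,$$

and the claim follows. □

**Remark 1.** The sum is at most $(1+\log_2T)Reg_\pi(T)$. If $Reg_\pi(n)\le B\sqrt n$ for all $n\le T$, the sum is $O(B\sqrt T)$, so such a guarantee transfers with only a constant loss.

### 3.2. Extension to Any Amount of Pre-Training

For larger τ we use an index rule. Like the knowledge gradient (Ryzhov, Powell and Frazier, 2012) and information-directed sampling (Russo and Van Roy, 2014), it weighs an arm's cost against the useful information that the arm supplies.

At a state $(m,\Sigma)$, let $\sigma_{yy'}=\|\tilde y-\tilde y'\|$ and define

$$P(x)=\mathbb E_{X\sim\mathcal D}\Bigg[g_X\sum_{\{y,y'\}\subseteq X}\frac{\big((\tilde y-\tilde y')^\top\tilde x\big)^2}{\sigma_{yy'}^2+T^{-2}}\Bigg]. \tag{3}$$

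A subscript $t$ means that a quantity is evaluated at the state before round $t$.

> **Algorithm 2** Warm Start Index Rule
>
> **Input:** $\hat\mu,\Sigma_\mu,\alpha,\mathcal D,T$. Start from the state $(\hat\mu,\Sigma_1)$.
>
> For $t=1,\dots,T$:
> 1. Set $\Lambda_t=t/(4k^2L)$.
> 2. Pull $x_t\in\arg\max_{x\in X_t}\{m_t^\top x+\Lambda_tP_t(x)\}$.
> 3. Update the Gaussian posterior.

For $\Lambda>0$, define the *surplus*

$$S_X=\max_{x\in X}\{\Lambda P(x)-\Delta_m(x)\}\ge0,\qquad S=\mathbb E_XS_X.$$

The main technical step, proved in Appendix B, limits what a hint can achieve when the surplus is small.

**Proposition 4.** *There is a $K$ with $1\le K\lesssim1$ for which the following holds at every state. Suppose that a learner receives a hint and then has expected regret $nr$ over $n\ge1$ rounds. If $\Lambda\ge Kn$ and $\gamma\in[1/T,1]$, then*

$$g\le S+K(\gamma+\gamma^{-\kappa}r).$$

**Theorem 5** (Warm Start Regret Bound)**.** *For every $\tau>0$, Algorithm 2 satisfies*

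$$Reg(T)\lesssim1+T^{\frac{1-c}2}\,\big(Reg^*_{hot}\big)^{\frac{1+c}2}.$$

*Proof.* Let π be a hot-start learner, put $H=Reg_\pi(T)$, and fix $\gamma\in[1/T,1]$. Given the past, the expected regret of Algorithm 2 in round $t$ equals

$$g_t-S_t+\Lambda_t\,\mathbb E_{X_t}P_t(x_t). \tag{4}$$

Suppose that $n=\lfloor\Lambda_t/K\rfloor\ge1$. A learner with a hint at the current state can draw $\mu'$ by (2) and run π for $n$ fresh rounds. By Lemma 1, its regret averaged over the state is at most $H$. Proposition 4 therefore gives

$$\mathbb E[g_t-S_t]\le K(\gamma+\gamma^{-\kappa}H/n)\lesssim\gamma+\gamma^{-\kappa}H/t.$$

There are $\lesssim1$ rounds with $n=0$, and in each of them $g_t-S_t\le k$.

For the last term of (4), define

$$\ell_X=\sum_{\{y,y'\}\subseteq X}\log(1+T^2\sigma_{yy'}^2)\le k^2L,\qquad \Phi=\mathbb E_X[g_X\ell_X].$$

Pulling $x$ lowers $\sigma^2_{yy'}$ by $((\tilde y-\tilde y')^\top\tilde x)^2/(1+\|\tilde x\|^2)$, whatever the reward. So $\ell_X$ falls by at least half of the inner sum in (3). As $g_X$ is a supermartingale, $\mathbb EP_t(x_t)\le2\,\mathbb E[\Phi_t-\Phi_{t+1}]$. Summation by parts yields

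$$\sum_t\Lambda_t\mathbb EP_t(x_t)\le\frac1{2k^2L}\sum_t\mathbb E\Phi_t\le\frac12\sum_t\mathbb Eg_t\le\frac12Reg(T).$$

Summing (4) now gives $Reg(T)\lesssim\gamma T+\gamma^{-\kappa}H$.

Let $H$ decrease to $Reg^*_{hot}$, which is at most $kT$. Choose $\gamma=(H/T)^{1/(1+\kappa)}$, clipped to $[1/T,1]$. The result follows because $1/(1+\kappa)=(1+c)/2$. □

### 3.3. A Matching Lower Bound

The hard instance has many arms that are each unlikely to be good. A warm start gains little by choosing between trying and ignoring them, while a hot start can screen them.

**Theorem 6** (Lower Bound)**.** *For every $\tau>0$ and $1\le d\le T/13$, there is a two-armed instance in dimension $d$ with*

$$Reg^*_{warm}\ge d/2,\qquad Reg^*_{hot}\le Cc^{-1}(\log T)^3\,d\,(d/T)^\kappa,$$

*where $C$ is an absolute constant.*

*Proof.* Let $\psi(a)=\int_a^\infty(s-a)\varphi(s)\,ds$. As $\psi(1)>1/13$, there is an $a\in[1,\sqrt{2\log T}]$ with $\psi(a)=d/T$. Take $\hat\mu=-a\mathbf 1$, $\Sigma_\mu=\rho^2I$ and $\alpha^{-1}=c^2$. Let $X=\{0,e_j\}$ with $j$ uniform on $[d]$. The coordinates $\theta_j\sim\mathcal N(-a,1)$ of $\theta_\star$ are independent.

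*Warm start.* Let $p_j$ be the probability that $e_j$ is ever pulled. Until it is, the posterior of $\theta_j$ equals its prior. The first pull thus costs at least $a\ge1$ in expectation, so context $j$ contributes at least $p_j$. Each appearance of context $j$ with $e_j$ still unpulled costs at least $\psi(a)$, whichever arm is chosen. So the context also contributes at least $(T/d)(1-p_j)\psi(a)=1-p_j$. The larger of these two bounds is at least $1/2$.

*Hot start.* Put $z=(\mu_{\star,j}+a)/\rho$ and $s=\theta_j+a$. These are standard normal with correlation ρ. Let $q=\mathbb P(z>\sqrt\kappa a)$.

If $z\le\sqrt\kappa a$, never pull $e_j$. Given any $s\ge a$, this case has probability at most $q$, by (1). Its contribution is therefore at most $(T/d)\psi(a)q=q$.

Otherwise, pull $e_j$ whenever it is offered, and stop for good once its empirical mean after $n$ pulls is below $-2\sqrt{(\log T)/n}$. If $\theta_j>0$, stopping has probability at most $1/T$. If $\theta_j<0$, continuing past $\lceil16(\log T)/\theta_j^2\rceil$ pulls has probability at most $T^{-2}$. Given $\theta_j$, the regret is thus at most

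$$\min\{T|\theta_j|,\ 16(\log T)/|\theta_j|\}+2|\theta_j|.$$

Conditionally on $z>\sqrt\kappa a$, the density of $\theta_j$ is at most $1/c$, and $\mathbb E|\theta_j|=O(a)$. So this case contributes $O(qc^{-1}\log^2T)$.

Finally, integrating over $[a,a+1/a]$ shows that $\psi(a)\ge e^{-3/2}\varphi(a)/(2a^2)$. Hence $q\le e^{-\kappa a^2/2}=O((d/T)^\kappa\log T)$. □

On these instances the bound of Theorem 5 is $d$ up to logarithms, so it is tight at every regret level between constant and linear. Define the *price of finite pre-training* as

$$\Pi(k,T,\tau)=\sup\frac{1+Reg^*_{warm}}{1+Reg^*_{hot}},$$

where the supremum is over all dimensions and all instances with the given $k$, $T$ and τ.

**Corollary 7** (Price of Finite Pre-Training)**.** *For $T\ge169$ and an absolute constant $C$,*

$$\frac{c}{C\log^3T}\;T^{\frac{1-c}2}\ \le\ \Pi(k,T,\tau)\ \lesssim\ T^{\frac{1-c}2}.$$

*For fixed $k$ and bounded τ, the price is polylogarithmic in $T$ if and only if $\tau=O(\log\log T/\log T)$.*

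*Proof.* The upper bound follows from Theorem 5. For the lower bound, take $d=\lfloor T^{(1-c)/2}\rfloor\le T/13$ in Theorem 6, so that $d(d/T)^\kappa\le1$. For bounded τ we have $1-c=\Theta(\tau)$, which gives the last claim. □

**Remark 2.** Equal pre-training and drift variances give a price of about $T^{0.146}$. If $N$ pre-training samples give $\lambda_{\max}(\Sigma_\mu)=1/(N\lambda_0)$, the exponent behaves like $\alpha/(4N\lambda_0)$ for large $N$. When $k$ is polynomial in $T$, Corollary 7 also shows that the condition in Theorem 3 cannot be relaxed by more than a factor of order $\log\log T$.

## 4. Conclusions and Future Work

We have determined how much a hot start can gain over a warm start in the drift model of Oetomo et al. (2023). Pre-training until the estimation error matches the drift leaves a polynomial gap. A further logarithmic factor in precision reduces the gap to a logarithm, in every dimension and for every context distribution.

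**Many Arms.** Theorem 3 depends on $k$ only through a logarithm, while Theorem 5 loses a polynomial in $k$. We do not know the exact price when τ is constant and $k$ grows polynomially with $T$.

**Changing Contexts.** Both upper bounds use the assumption that contexts are identically distributed. The price under arbitrary context sequences remains open.

**Fixed Algorithms.** We compare optimal learners. Our results do not say whether unmodified Warm Start LinTS keeps pace with its own hot-started version on every instance.

## A. Full Proof of the Dilation Lemma

The claim is trivial if $X$ has one arm. For $x\ne x^0$, let $\sigma_x=\|\tilde x-\tilde x^0\|\in(0,2]$ and $u_x=(\tilde x-\tilde x^0)/\sigma_x$. Put $Y=\max_xu_x^\top W$. Fix $v>0$ and set

$$a_x=\frac{v+\Delta_m(x)/(1+\eta)}{\sigma_x}.$$

Consider the sets of values of $W$ given by

$$E=\{\exists x:u_x^\top W>a_x\}=\{M_X(1+\eta)>(1+\eta)v\},$$
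$$E'=\{\exists x:u_x^\top W>(1+\eta)a_x\}=\{M_X(1)>(1+\eta)v\}.$$

For $w\in E\cap\{Y\le A\}$, let $x$ be the first maximiser of $u_x^\top w-a_x$ in a fixed order, and map $w$ to $w+\eta Au_x$. This map has three properties.

- It preserves the first maximiser, so it is an injective piecewise translation.
- Its image lies in $E'$, because $a_x<u_x^\top w\le A$.
- It multiplies the Gaussian density by at least $\exp(-\eta A^2-\eta^2A^2/2)\ge e^{-3\eta L}$.

Since $2Y>v$ on $E$, we obtain

$$\mathbb P(E)\le e^{3\eta L}\mathbb P(E')+\mathbb P(Y>A,\ 2Y>v).$$

Integrating over $v$ and multiplying by $1+\eta\le2$ gives

$$\mathbb EM_X(1+\eta)\le e^{3\eta L}g_X+4\,\mathbb E[Y;Y>A].$$

The last term is at most $4k\varphi(A)\le1/T$. □

## B. Full Proof of Proposition 4

Fix the state, the hinted learner and γ. We first assign a direction to each context with large $g_X$. We then show that the learner must either pay to measure that direction or suffer regret in that context.

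For a unit vector $u$, let $W_\perp$ be the part of $W$ orthogonal to $u$. For $w\perp u$, the function

$$s\mapsto h_X\big(m+\Sigma^{1/2}(w+su)\big)$$

is convex, with slopes in $[-1,1]$. Its second derivative is a measure $\nu_{X,w}$ of mass at most 2. Define $C_X(w)=\int\varphi\,d\nu_{X,w}$.

### B.1. Choosing a Direction

**Lemma 8.** *If $g_X\ge k^2/T$, then some pair $y,y'\in X$ with $\sigma_{yy'}\ge1/T$ has the following property. For $u=(\tilde y-\tilde y')/\sigma_{yy'}$, we have $C_X(W_\perp)\gtrsim g_X$ with probability $\gtrsim1$.*

*Proof.* Partition $W$-space into the full-dimensional convex cells on which each arm is optimal. Let $F_{yy'}$ be the common face of two cells, and $|F_{yy'}|$ its Gaussian surface area. Write $x^\star$ for the optimal arm. Convexity, followed by the divergence theorem on each cell, gives

$$g_X\le\mathbb E[(\tilde x^\star)^\top W]=\sum_{\{y,y'\}}\sigma_{yy'}|F_{yy'}|.$$

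Choose a pair with $\sigma_{yy'}|F_{yy'}|\ge2g_X/k^2$.

*Case 1: $\sigma_{yy'}\le56A^2g_X$.* Use this pair, which has $\sigma_{yy'}\ge1/T$. Its face lies in a hyperplane $\{u^\top W=a'\}$, and $|F_{yy'}|=\varphi(a')p$, where $p=\mathbb P(W_\perp+a'u\in F_{yy'})$. Thus $p\ge1/(28A^2k^2)$. On this event, $\nu_{X,W_\perp}$ has an atom of mass at least $\sigma_{yy'}$ at $a'$. Hence $C_X(W_\perp)\ge2g_X/k^2$.

*Case 2: $\sigma_{yy'}>56A^2g_X$.* One of the two arms, say $y$, has $\sigma:=\sigma_{yx^0}\ge\sigma_{yy'}/2$. Use the pair $(y,x^0)$, and put $a=\Delta_m(y)/\sigma$.

The convex set $F_{yy'}$ lies in $\{u^\top W\ge a\}$, so its distance from the origin is at least $a$. This implies $|F_{yy'}|\le\varphi(a)$. To see this, let $a'$ be the distance of its hyperplane from the origin. The bound is immediate if $a'\ge a$. Otherwise the face lies, within that hyperplane, in a half-space of Gaussian measure at most $e^{-(a^2-a'^2)/2}$. We conclude that

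$$\sigma\varphi(a)\ge g_X/k^2\ge1/T.$$

In particular, $\sigma\ge1/T$ and $a\le A$.

Let $f(s)$ be the gap of $x^0$ when $W=W_\perp+su$. It is convex and nonnegative, has second derivative $\nu_{X,W_\perp}$, and satisfies $f(s)\ge\sigma(s-a)$. By Markov's inequality, $\int f\varphi\le2g_X$ with probability at least $1/2$.

On that event, $f(0)\le2g_X$ by Jensen's inequality. Also $f'(0+)\le6g_X$, because $f(s)\ge sf'(0+)$ for $s>0$. The right derivative at $a+1/A\le2A$ is at least $(\sigma/A-2g_X)/(2A)$. Therefore

$$\nu_{X,W_\perp}\big((0,a+1/A]\big)\ge\frac\sigma{2A^2}-7g_X\ge\frac\sigma{4A^2}.$$

Since $\varphi(a+1/A)\ge e^{-2}\varphi(a)$, we get $C_X(W_\perp)\gtrsim g_X$. □

### B.2. The Value of a Hint Along a Line

Fix $u$ and $w\perp u$, and condition on $W_\perp=w$. The coordinates $z=u^\top Z$ and $s=u^\top W$ have joint density

$$p(z,s)=\frac1c\varphi(z)\varphi\Big(\frac{s-\rho z}c\Big)=\frac1c\varphi(s)\varphi\Big(\frac{z-\rho s}c\Big). \tag{5}$$

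Let $\mathbb P_{z,s}$ be the law of the hint, the learner's randomness and the interaction, given these coordinates. Write $\Delta_s$ for gaps at $W=w+su$.

Let $r_X(z,s)$ be the expected gap of the arm that the learner would choose from $X$ in round $t$, averaged over $t\le n$. Set $r_X(w)=\iint r_X(z,s)p(z,s)\,dz\,ds$.

**Lemma 9.** *Let $\omega_X\ge0$ and $B_X(s)\ge0$ satisfy*

$$(u^\top\tilde x)^2\le\omega_X\big(\Delta_s(x)+B_X(s)\big)\quad\text{for all }X,\ x\in X\text{ and }s. \tag{6}$$

*Define*

$$\beta(w)=n\,\mathbb E_X\Big[\omega_X\Big(\int B_X\varphi+\gamma^{-\kappa}r_X(w)\Big)\Big].$$

*There is a $K_0\lesssim1$ such that, if $\beta(w)\le1/K_0$, every context $X'$ satisfies*

$$C_{X'}(w)\le\gamma+K_0\gamma^{-\kappa}r_{X'}(w).$$

*Proof.* Fix $X'$. Put $a=\sqrt{2\log(1/\gamma)}\le A$ and $b=c/(4A)$.

*Step 1: a grid.* Let $z_j=z_0+jb$ and $s_l=s_0+lb$ for $j,l\in\mathbb Z$, and define

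$$\hat r_X=b^2\sum_{j,l}p(z_j,s_l)\,r_X(z_j,s_l).$$

If $(z_0,s_0)$ is uniform on $[0,b]^2$, then $\hat r_X$ has mean $r_X(w)$, and $B_X(s_0)$ has mean $\lesssim\int B_X\varphi$. By Markov's inequality we can fix $(z_0,s_0)$ so that

$$\hat r_{X'}\le3r_{X'}(w),\qquad \hat\beta:=n\,\mathbb E_X\big[\omega_X(B_X(s_0)+\gamma^{-\kappa}\hat r_X)\big]\lesssim\beta(w).$$

The second difference

$$q_{X,l}=\Delta_{s_{l-1}}(x)-2\Delta_{s_l}(x)+\Delta_{s_{l+1}}(x)=\int(b-|s-s_l|)_+\,d\nu_{X,w}(s)$$

does not depend on $x\in X$.

*Step 2: blind hints.* Let $I(z,s)=\mathbb E_{z,s}\sum_{t\le n}(u^\top\tilde x_t)^2$. Call $z$ *blind* if $I(z,s)\le1/(64A^2)$ for some $|s|\le2A$.

Given $z$ and $w$, the law of the hint does not depend on $s$. The chain rule for relative entropy (Lattimore and Szepesvári, 2020, Chapter 15) therefore gives

$$\mathrm{KL}(\mathbb P_{z,s}\,\|\,\mathbb P_{z,s'})=(s-s')^2I(z,s)/2.$$

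For blind $z$, Pinsker's inequality and the triangle inequality put all the laws $\mathbb P_{z,s'}$ with $|s'|\le2A$ within total variation $1/2$ of each other. Every arm has $\Delta_{s_{l-1}}(x)+\Delta_{s_{l+1}}(x)\ge q_{X,l}$. Le Cam's two-point argument then gives, for blind $z$ and $|s_{l\pm1}|\le2A$,

$$q_{X,l}\le2\big(r_X(z,s_{l-1})+r_X(z,s_{l+1})\big). \tag{7}$$

*Step 3: every $z_j$ with $|z_j|\le\sqrt\kappa a+2b$ is blind.* These indices form an interval containing 0. We use induction on $j\ge0$, and negative indices are symmetric.

Let $l(j)=\lfloor\rho j\rfloor$. For $i\in\{0,2\}$ we have $|s_{l(j)+i}-\rho z_j|\le4b\le c$ and $|s_{l(j)+i}|\le2A$. The first form of (5) gives $p(z_j,s_{l(j)+i})\gtrsim\gamma^\kappa$. Hence, for all $X$,

$$r_X(z_j,s_{l(j)+i})\lesssim\gamma^{-\kappa}\hat r_X. \tag{8}$$

Suppose that $z_0,\dots,z_{j-1}$ are blind, and write $J=l(j)\lesssim1$. Each $l\in\{1,\dots,J\}$ equals $l(j')+1$ for some $0\le j'<j$. So (7) and (8) give $q_{X,l}\lesssim\gamma^{-\kappa}\hat r_X$ for these $l$. Summation by parts gives

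$$\Delta_{s_0}(x)=(J+1)\Delta_{s_J}(x)-J\Delta_{s_{J+1}}(x)+\sum_{l=1}^Jl\,q_{X,l}.$$

Drop the nonpositive middle term and substitute into (6) at $s_0$. As each context is independent of the past,

$$I(z_j,s_J)\le n\,\mathbb E_X\Big[\omega_X\Big(B_X(s_0)+(J+1)r_X(z_j,s_J)+\sum_{l=1}^Jl\,q_{X,l}\Big)\Big]\lesssim\hat\beta.$$

The implied factor does not depend on $j$. For a large enough $K_0\lesssim1$, it follows that $z_j$ is blind.

*Step 4: regret in $X'$.* For $|s_l|\le a+b$, choose $j$ with $|z_j-\sqrt\kappa s_l|\le b$. This $z_j$ is blind by Step 3. By (1),

$$|z_j-\rho s_{l\pm1}|/c\le\sqrt\kappa a+1/A.$$

The second form of (5) gives $p(z_j,s_{l\pm1})\gtrsim\gamma^\kappa\varphi(s_l)$. So (7) yields

$$\varphi(s_l)\,q_{X',l}\lesssim\gamma^{-\kappa}\hat r_{X'}.$$

There are $\lesssim1$ such indices $l$. Their kernels $(b-|s-s_l|)_+$ sum to $b$ on $[-a,a]$, and φ varies by a bounded factor on the support of each. Hence

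$$\int_{[-a,a]}\varphi\,d\nu_{X',w}\lesssim\gamma^{-\kappa}r_{X'}(w).$$

The rest of the integral is at most $2\varphi(a)\le\gamma$. □

### B.3. Averaging over Contexts

Let $U=(\tilde x-\tilde x^0)^\top W$. We have $\Delta_\theta(x)\ge\Delta_m(x)-U$ and $(1+1/L)U\le M_X(1+1/L)+\Delta_m(x)$. Together these give

$$\Delta_m(x)\le(L+1)\Delta_\theta(x)+L\,M_X(1+1/L).$$

Set $D(x)=\Delta_m(x)+S_X+\gamma$ and $B_X=M_X(1+1/L)+S_X+\gamma$. Then

$$\Lambda P(x)\le D(x)\le(L+1)\big(\Delta_\theta(x)+B_X\big), \tag{9}$$

and Lemma 2 gives $\mathbb E_WB_X\le e^3g_X+S_X+2\gamma$.

Call a context $X'$ *heavy* if $g_{X'}\ge K_1\gamma$. We choose $K_1\lesssim1$ so that $K_1\ge k^2$ and the lower bound on $C_{X'}$ in Lemma 8 is at least $2\gamma$. For heavy $X'$, let $u$ be the direction from that lemma, and put

$$\omega^{X'}_X=(L+1)\sum_{x\in X}\frac{(u^\top\tilde x)^2}{D(x)}.$$

The right inequality of (9) verifies (6). The pair defining $u$ has $\sigma_{yy'}\ge1/T$, so (3) implies

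$$\mathbb E_{X'}\big[g_{X'}(u^\top\tilde x)^2;\ X'\text{ heavy}\big]\le2P(x).$$

By the left inequality of (9), for every $X$,

$$\mathbb E_{X'}\big[g_{X'}\,\omega_X^{X'};\ X'\text{ heavy}\big]\le2k(L+1)/\Lambda. \tag{10}$$

Fix a heavy $X'$. On the event of Lemma 8, Lemma 9 says that either $\beta(W_\perp)>1/K_0$ or $g_{X'}\lesssim\gamma^{-\kappa}r_{X'}(W_\perp)$. That event has probability $\gtrsim1$. Write $r_X=\mathbb E\,r_X(W_\perp)$, which does not depend on $u$ and satisfies $\mathbb E_Xr_X=r$. Averaging over $W_\perp$ gives

$$g_{X'}\lesssim\gamma^{-\kappa}r_{X'}+n\,g_{X'}\,\mathbb E_X\big[\omega_X^{X'}(\mathbb E_WB_X+\gamma^{-\kappa}r_X)\big].$$

Now average over $X'$, using (10) for heavy contexts and $g_{X'}<K_1\gamma$ for the others. For some $K_2\lesssim1$,

$$g\le K_2\Big(\gamma+\gamma^{-\kappa}r+\frac n\Lambda\big(g+S+\gamma+\gamma^{-\kappa}r\big)\Big).$$

Take $K=2K_2+1$. If $\Lambda\ge Kn$, then $K_2n/\Lambda\le1/2$, and rearranging gives $g\le S+K(\gamma+\gamma^{-\kappa}r)$. □

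## References

Bastani, H., Simchi-Levi, D. and Zhu, R. (2022), 'Meta dynamic pricing: Transfer learning across experiments', *Management Science* **68**(3).

Basu, S., Kveton, B., Zaheer, M. and Szepesvári, C. (2021), No regrets for learning the prior in bandits, *in* 'NeurIPS'.

Chandak, K., Tkachuk, V., Tan, X. and Szepesvári, C. (2026), 'Gaussian-width bounds for offline-to-online linear bandits', *arXiv:2610.12990*.

Chernozhukov, V., Chetverikov, D. and Kato, K. (2015), 'Comparison and anti-concentration bounds for maxima of Gaussian random vectors', *Probability Theory and Related Fields* **162**.

Cutkosky, A., Dann, C., Das, A. and Zhang, Q. (2022), Leveraging initial hints for free in stochastic linear bandits, *in* 'ALT'.

Kveton, B., Konobeev, M., Zaheer, M., Hsu, C.-W., Mladenov, M., Boutilier, C. and Szepesvári, C. (2021), Meta-Thompson sampling, *in* 'ICML'.

Lattimore, T. and Szepesvári, C. (2020), *Bandit Algorithms*, Cambridge University Press.

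Nazarov, F. (2003), On the maximal perimeter of a convex set in $\mathbb R^n$ with respect to a Gaussian measure, *in* 'Geometric Aspects of Functional Analysis', Springer.

Oetomo, B., Perera, R. M., Borovica-Gajic, R. and Rubinstein, B. I. P. (2023), 'Cutting to the chase with warm-start contextual bandits', *Knowledge and Information Systems*.

Peleg, A., Pearl, N. and Meir, R. (2022), Metalearning linear bandits by prior update, *in* 'AISTATS'.

Russo, D. and Van Roy, B. (2014), Learning to optimize via information-directed sampling, *in* 'NeurIPS'.

Ryzhov, I. O., Powell, W. B. and Frazier, P. I. (2012), 'The knowledge gradient algorithm for a general class of online learning problems', *Operations Research* **60**(1).

Sellke, M. and Valiant, G. (2026), 'Thompson sampling is 2-competitive for mistakes', *arXiv:2607.12389*.

Shivaswamy, P. and Joachims, T. (2012), Multi-armed bandit problems with history, *in* 'AISTATS'.

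Shufaro, I., Merlis, N., Weinberger, N. and Mannor, S. (2024), 'On bits and bandits: Quantifying the regret-information trade-off', *arXiv:2405.16581*.

Simchowitz, M., Tosh, C., Krishnamurthy, A., Hsu, D., Lykouris, T., Dudík, M. and Schapire, R. E. (2021), Bayesian decision-making under misspecified priors with applications to meta-learning, *in* 'NeurIPS'.

Zhang, C., Agarwal, A., Daumé III, H., Langford, J. and Negahban, S. (2019), Warm-starting contextual bandits: Robustly combining supervised and bandit feedback, *in* 'ICML'.
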